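# A Short Proof of the Structure-Adaptive Error Bound for Kernel Estimation of Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2026) showed that two-stage kernel ridge regression estimates the conditional average treatment effect (CATE) at a rate set by the complexity of the effect, even when the outcome functions are rough and overlap is weak. We give a short, self-contained proof of the general error bound behind these rates. Stacking the two treatment arms turns imputation into a coordinate swap, so the first stage enters only through one operator norm. The required comparison of empirical and population covariances follows from a Poisson identity and Hölder's inequality, and a union bound handles the noise. No matrix concentration theorem or Hanson–Wright inequality is invoked. The bound has explicit constants and holds for all positive regularization parameters.

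## 1 Introduction

The effect of a treatment often varies across individuals in a simpler way than the outcomes do. One would like the cost of estimating the effect to reflect this, even when some individuals rarely receive one of the treatments.

Kim (2026) achieved this for outcome functions in a reproducing kernel Hilbert space (RKHS). The estimator fits each arm by undersmoothed kernel ridge regression (KRR), imputes the missing outcomes, and runs a second KRR on the imputed differences. With sample size $n$ and overlap $\kappa$, it performs like a regression on $n\kappa$ noisy observations of the effect. The $L^2$ and pointwise rates of that paper all come from one theorem, its *general error bound*.

The original proof follows the bias and variance of each arm through the second regression. It imports a covariance concentration theorem in Hilbert space and a Hanson–Wright inequality. We prove the same theorem with a shorter calculation and without either import.

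### 1.1 Contribution

The proof has three steps.

- **Imputation.** The two nuisance fits form one ridge regression on a product space, and the counterfactual prediction is obtained by swapping coordinates. Weak overlap says that this swap has norm $O(\kappa^{-1/2})$ in the geometry of the regression. This is the only property of the first-stage design that we need.
- **Design.** For a Gram operator $G$ with a Poisson number of summands, the operators $M=\pm(G-e^{\pm1}\mathbb EG)$ satisfy $\mathbb E\operatorname{Tr}(Me^M)\le0$. Markov's inequality then gives both sides of the covariance comparison, directly in infinite dimension.
- **Noise.** The stochastic error is a single quadratic form on $\mathbb R^n$. A union bound over its $n$ eigenvectors costs the same factor $\log n$ as the original proof.

### 1.2 Related Work

**Two-Stage KRR.** The imputation step goes back to the X-learner of Künzel et al. (2019). Wang (2026) analyzed pseudo-labels from undersmoothed KRR under covariate shift, and Kim et al. (2025) adapted them to the CATE. Kim and Wang (2026) prove a parallel bound for continuous treatments, with a first stage fitted jointly in covariates and treatment. The description of pseudo-outcomes as signal, linearly transformed noise and a small bias appears in the model-selection proofs of Wang (2026) and Kim (2026), for held-out data. We use it in-sample.

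**Covariance Concentration.** The statement of our Lemma 2 is known; Kim (2026) quotes a version from Wang (2026). Such results are usually derived from intrinsic-dimension Bernstein inequalities, which use Lieb's concavity theorem and finite-rank approximation (Minsker, 2017; Martinez-Taboada and Ramdas, 2026). Other routes use the Golden–Thompson inequality (Oliveira, 2010) or symmetrization and a matrix Khintchine inequality (Tropp, 2015). Mourtada and Rosasco (2022) analyze one-stage ridge regression without matrix concentration, but in expectation.

**Stein's Method.** The closest precedent for our proof of Lemma 2 is Mackey et al. (2014). They bound $\mathbb E\operatorname{Tr}(Me^{\theta M})$ through exchangeable pairs and a mean value trace inequality, and then integrate in $\theta$. We use the Poisson identity of Mecke (1967) and Chen (1975), in the spirit of scalar size-bias arguments (Ghosh and Goldstein, 2011). Tropp (2025) combines Poissonization with Stahl's theorem to study minimum eigenvalues. Two further devices are borrowed: removing the dimension with a test function that vanishes at zero (Hsu et al., 2012a; Minsker, 2017), and removing the Poisson sample size at a cost of $e\sqrt n$ (Mitzenmacher and Upfal, 2005).

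### 1.3 Notation

Hilbert spaces are real and separable. For an operator $T$, the adjoint is $T^\top$ and the operator norm is $\|T\|$. The semidefinite order is $\preceq$, and $v\otimes v$ is the map $u\mapsto\langle v,u\rangle v$. The *design operator* of $v_1,\dots,v_n$ sends $u$ to $(\langle v_i,u\rangle)_{i\le n}\in\mathbb R^n$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tilde O$ also hides powers of $\log n$.

## 2 Problem Setup

### 2.1 Observations and Target

The data are $n\ge2$ i.i.d. triples $(x_i,a_i,y_i)$ with $a_i\in\{0,1\}$ and
$$y_i=f^\star_{a_i}(x_i)+\varepsilon_i .$$
The functions $f_0^\star,f_1^\star$ lie in an RKHS $\mathcal F$ with canonical feature map $\phi$, so that $f(x)=\langle\phi(x),f\rangle$. The target is $h^\star=f_1^\star-f_0^\star$. Consistency and unconfoundedness identify $h^\star$ with the CATE and play no other role.

The second stage uses a feature map $\psi$ into a Hilbert space $\mathbb X$, and $h^\star(x)=\langle\psi(x),\eta^\star\rangle$ for some $\eta^\star\in\mathbb X$. Write $w_i=\psi(x_i)$ and $\Sigma=\mathbb E[w_i\otimes w_i]$. This covers the three models of Kim (2026):

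1. $\psi$ is the feature map of a smaller RKHS.
2. $\psi=\phi$, and $\eta^\star$ satisfies a source condition.
3. $\psi$ depends only on a known low-dimensional representation of $x$.

### 2.2 Assumptions

**Assumption 1 (Noise).** For all $t\in\mathbb R$, $\ \mathbb E[e^{t\varepsilon_i}\mid x_i,a_i]\le e^{\sigma^2t^2/2}$.

**Assumption 2 (Bounded kernels).** For some $\xi\ge1$ and all $x$, we have $\|\phi(x)\|^2\le\xi$ and $\|\psi(x)\|^2\le\xi$.

**Assumption 3 (Weak overlap).** Let $\Sigma_a=\mathbb E[\mathbf 1(a_i=a)\,\phi(x_i)\otimes\phi(x_i)]$. For some $\kappa\in(0,1]$,
$$\Sigma_{1-a}\preceq\kappa^{-1}(\Sigma_a+n^{-1}I),\qquad a=0,1.$$

These are Kim's assumptions. The bound on $\psi$ is stated there separately for each model and is used in the proof of the general bound.

## 3 Methodology

Kim's estimator has a nuisance regularizer $\bar\lambda>0$ and a main regularizer $\lambda>0$. All three steps use the same sample.

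**1. Nuisance Fits.** For $a=0,1$,
$$\hat f_a=\arg\min_{f\in\mathcal F}\Big\{\frac1n\sum_{i:\,a_i=a}(y_i-f(x_i))^2+\bar\lambda\|f\|_{\mathcal F}^2\Big\}.$$

**2. Pseudo-outcomes.** Set $m_i=(2a_i-1)\big(y_i-\hat f_{1-a_i}(x_i)\big)$.

**3. Final Regression.** With $W$ the design operator of $w_1,\dots,w_n$, set
$$\hat\eta=(W^\top W+n\lambda I)^{-1}W^\top m,\qquad \hat h(x)=\langle\psi(x),\hat\eta\rangle .$$

## 4 Upper Bounds

### 4.1 The General Bound

Fix a positive trace-class operator $\Sigma_{\rm ref}$ on $\mathbb X$, and define
$$\mathcal E_{\rm ref}(\hat\eta)=\|\Sigma_{\rm ref}^{1/2}(\hat\eta-\eta^\star)\|^2,\qquad S_\lambda=\Sigma_{\rm ref}^{1/2}(\Sigma+\lambda I)^{-1}\Sigma_{\rm ref}^{1/2}.$$
The choice $\Sigma_{\rm ref}=\Sigma$ gives the squared $L^2$ error. The choice $\Sigma_{\rm ref}=\psi(x_0)\otimes\psi(x_0)$ gives the squared error at $x_0$.

**Theorem 1 (General error bound; Kim, 2026).** *Suppose Assumptions 1–3 hold. Let $\lambda,\bar\lambda>0$ and*
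$$K=e\Big(1+\frac{14\,\xi\log n}{n\min(\lambda,\bar\lambda)}\Big).$$
*With probability at least $1-n^{-10}$,*
$$\mathcal E_{\rm ref}(\hat\eta)\le336K^4\Big[\frac{\sigma^2\log n}{n\kappa}\operatorname{Tr}S_\lambda+\lambda^2\|S_\lambda\|\,\|(\Sigma+\lambda I)^{-1/2}\eta^\star\|^2+\frac{\bar\lambda}{\kappa}\|S_\lambda\|\big(\|f_0^\star\|_{\mathcal F}^2+\|f_1^\star\|_{\mathcal F}^2\big)\Big].$$

**Discussion.** The complete proof is in Appendices A and B. Kim assumes $\lambda\gtrsim\log n/n$ and $\bar\lambda\asymp\log n/n$. Then $K=O(1)$, and we recover the original bound term by term. The first and third terms each carry one factor $\log n$, which the original proof also produces and the original statement suppresses. Appendix C shows that a logarithm is unavoidable, although it can be moved off the trace.

### 4.2 Results under the Three Models

We recall how the rates in Kim (2026) follow. Let $\bar\lambda\asymp\log n/n$, and let $\sigma$, $\xi$ and the nuisance norms be bounded. Suppose $\eta^\star=\Sigma^{\nu/2}\zeta$ with $\|\zeta\|\lesssim1$, where $\nu=0$ in Models 1 and 3 and $0<\nu<1$ in Model 2. For $\lambda\gtrsim1/n$ we have $K\lesssim\log n$. Since $\lambda^2x^\nu/(x+\lambda)\le\lambda^{1+\nu}$ for $x\ge0$, Theorem 1 gives
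$$\mathcal E_{\rm ref}(\hat\eta)=\tilde O\Big(\frac{\operatorname{Tr}S_\lambda}{n\kappa}+\lambda^{1+\nu}\|S_\lambda\|\Big).$$

**$L^2$ Error.** Here $\|S_\lambda\|\le1$ and $\operatorname{Tr}S_\lambda=\sum_j\rho_j/(\rho_j+\lambda)$, where $\rho_j$ are the eigenvalues of $\Sigma$. If $\rho_j\lesssim j^{-2\ell}$ with $\ell>1/2$, the trace is $O(\lambda^{-1/(2\ell)})$, and balancing the two terms gives
$$\tilde O\Big((n\kappa)^{-\frac{2\ell(1+\nu)}{1+2\ell(1+\nu)}}\Big).$$
With $\lambda\asymp1/(n\kappa)$, exponential decay gives $\tilde O(1/(n\kappa))$ and rank $p$ gives $\tilde O(p/(n\kappa))$.

**Point Evaluation.** Let $\mathbb X=H^\gamma$ on a bounded Lipschitz domain of dimension $d<2\gamma$, with covariate density bounded below. In Model 3, $d$ is the reduced dimension. The Sobolev interpolation inequality $\|h\|_\infty\lesssim\|h\|_{L^2}^{1-d/(2\gamma)}\|h\|_{H^\gamma}^{d/(2\gamma)}$ yields
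$$\operatorname{Tr}S_\lambda=\|S_\lambda\|=\sup_{h\ne0}\frac{h(x_0)^2}{\mathbb E\,h(x_1)^2+\lambda\|h\|_{H^\gamma}^2}\lesssim\lambda^{-d/(2\gamma)}.$$
The choice $\lambda\asymp1/(n\kappa)$ gives $\tilde O\big((n\kappa)^{-(2\gamma-d)/(2\gamma)}\big)$.

### 4.3 Comparison with Prior Work

The only earlier proof of Theorem 1 that we know is Kim's. We keep its standard outline, which conditions on a good design and separates bias from noise. The steps differ as follows.

| | Kim (2026) | This paper |
|---|---|---|
| Gram operators controlled | four | two |
| Terms in the error | six | three |
| Use of overlap | in each arm's bias and variance | once, in (2) |
| Noise | Hanson–Wright and a chain of trace inequalities | $n$ scalar tail bounds |
| Covariance comparison | quoted | proved in Appendix B |

Appendix B is also lighter than the usual proofs of the quoted result. It needs no whitening, matrix variance estimate, symmetrization, optimization of a Laplace parameter, or passage to the limit from finite dimension. Noncommutativity enters only through the formula for the derivative of an operator exponential.

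## A Proof of Theorem 1

### A.1 Stacking the Arms

In $\mathcal F\oplus\mathcal F$, define
$$z_i=\big((1-a_i)\phi(x_i),\,a_i\phi(x_i)\big),\qquad\theta^\star=(f_0^\star,f_1^\star),\qquad\hat\theta=(\hat f_0,\hat f_1).$$
Let $Z$ be the design operator of the $z_i$, and let $J$ be the swap $J(f_0,f_1)=(f_1,f_0)$. For $\theta=(f_0,f_1)$,
$$(Z\theta)_i=f_{a_i}(x_i),\qquad(ZJ\theta)_i=f_{1-a_i}(x_i).$$
Put
$$A=Z^\top Z+n\bar\lambda I,\qquad B=W^\top W+n\lambda I,\qquad\Gamma=\mathbb E[Z^\top Z]=n\operatorname{diag}(\Sigma_0,\Sigma_1).$$
The operators $A^{-1/2}Z^\top$ and $B^{-1/2}W^\top$ are contractions, since $Z^\top Z\preceq A$ and $W^\top W\preceq B$. Assumption 3 reads $J\Gamma J\preceq\kappa^{-1}(\Gamma+I)$.

### A.2 Good Event

Apply Lemma 2, proved below, to $(z_i)$ and to $(w_i)$. With probability at least $1-2n^{-12}$,
$$K^{-1}A\preceq\Gamma+n\bar\lambda I\preceq KA,\qquad B^{-1}\preceq\frac Kn(\Sigma+\lambda I)^{-1}.\tag{1}$$
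Condition on a design $(x_i,a_i)_{i\le n}$ satisfying (1). Since $\kappa\le1$ and $1+n\bar\lambda\le Kn\bar\lambda$,
$$JZ^\top ZJ\preceq K(J\Gamma J+n\bar\lambda I)\preceq\frac{K^2}{\kappa}(\Gamma+n\bar\lambda I)\preceq\frac{K^3}{\kappa}A.\tag{2}$$
Hence $Q=ZJA^{-1/2}$ and $P=\Sigma_{\rm ref}^{1/2}B^{-1/2}$ satisfy
$$\|Q\|^2\le\frac{K^3}{\kappa},\qquad PP^\top\preceq\frac KnS_\lambda.\tag{3}$$

### A.3 Proof

**Error Decomposition.** The two nuisance objectives add up to $n^{-1}\|y-Z\theta\|^2+\bar\lambda\|\theta\|^2$, and $y=Z\theta^\star+\varepsilon$. With the orthogonal matrix $D=\operatorname{diag}(2a_i-1)$, we have $m=D(y-ZJ\hat\theta)$ and $W\eta^\star=D(Z\theta^\star-ZJ\theta^\star)$. Therefore
$$\begin{aligned}
\hat\theta-\theta^\star&=A^{-1}(Z^\top\varepsilon-n\bar\lambda\theta^\star),\\
m-W\eta^\star&=D\big(\varepsilon-ZJ(\hat\theta-\theta^\star)\big),\\
\hat\eta-\eta^\star&=B^{-1}\big(W^\top(m-W\eta^\star)-n\lambda\eta^\star\big).
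\end{aligned}$$
Substitute each line into the next. In terms of the contractions $U=B^{-1/2}W^\top D$ and $V=A^{-1/2}Z^\top$,
$$\Sigma_{\rm ref}^{1/2}(\hat\eta-\eta^\star)=\underbrace{PU(I-QV)}_{R}\,\varepsilon\;-\;n\lambda\,PB^{-1/2}\eta^\star\;+\;n\bar\lambda\,PUQA^{-1/2}\theta^\star.\tag{4}$$
These three terms give the three terms of the theorem.

**Bias Terms.** By (1), (3) and $A\succeq n\bar\lambda I$,
$$\begin{aligned}
\|n\lambda\,PB^{-1/2}\eta^\star\|^2&\le K^2\lambda^2\|S_\lambda\|\,\|(\Sigma+\lambda I)^{-1/2}\eta^\star\|^2,\\
\|n\bar\lambda\,PUQA^{-1/2}\theta^\star\|^2&\le K^4\,\frac{\bar\lambda}{\kappa}\,\|S_\lambda\|\,\|\theta^\star\|^2 .
\end{aligned}$$

**Variance Term.** By (3),
$$RR^\top\preceq(1+\|Q\|)^2PP^\top\preceq\frac{4K^4}{n\kappa}S_\lambda.\tag{5}$$
The $n\times n$ matrix $R^\top R$ depends only on the design. Let $u_1,\dots,u_n$ be an orthonormal eigenbasis, with eigenvalues $r_j\ge0$. Given the design, the $\varepsilon_i$ are independent, so Assumption 1 gives $\mathbb Ee^{t\langle u_j,\varepsilon\rangle}\le e^{\sigma^2t^2/2}$. By the scalar Chernoff bound and a union bound, $\max_j\langle u_j,\varepsilon\rangle^2\le28\sigma^2\log n$ except with probability $2n\cdot n^{-14}\le n^{-12}$. On that event,
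$$\|R\varepsilon\|^2=\sum_jr_j\langle u_j,\varepsilon\rangle^2\le28\sigma^2\log n\cdot\operatorname{Tr}(RR^\top)\le112K^4\,\frac{\sigma^2\log n}{n\kappa}\operatorname{Tr}S_\lambda .$$

The squared norm of (4) is at most three times the sum of the three bounds. The total failure probability is at most $3n^{-12}\le n^{-10}$. ∎

## B Technical Lemma

**Lemma 2 (Covariance comparison).** *Let $n\ge2$, and let $v_1,\dots,v_n$ be i.i.d. in a Hilbert space with $\|v_i\|^2\le\xi$. Put $G=\sum_iv_i\otimes v_i$ and $\Gamma=\mathbb EG$. If $\mu>0$ and $K\ge e(1+14\xi\mu^{-1}\log n)$, then with probability at least $1-n^{-12}$,*
$$K^{-1}(G+\mu I)\preceq\Gamma+\mu I\preceq K(G+\mu I).$$

*Proof.* Replacing $v_i$ by $v_i/\sqrt\xi$ and $\mu$ by $\mu/\xi$, we may assume $\xi=1$. Fix a sign $s\in\{1,-1\}$.

**Adding One Vector.** Let $M$ be compact and self-adjoint, and let $\|v\|\le1$. For real $r$, put $H=M+r\,v\otimes v$ and $q(r)=\langle v,e^Hv\rangle$. Hölder's inequality in an eigenbasis of $H$ gives $\langle v,e^{uH}v\rangle\le q(r)^u$ for $0<u<1$. Duhamel's formula $\frac{d}{dr}e^H=\int_0^1e^{uH}(v\otimes v)e^{(1-u)H}\,du$ then gives
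$$q'(r)=\int_0^1\langle v,e^{uH}v\rangle\,\langle v,e^{(1-u)H}v\rangle\,du\le q(r).$$
Thus $e^{-r}q(r)$ is nonincreasing. Comparing $r=s$ with $r=0$,
$$s\,\langle v,e^{M+s\,v\otimes v}v\rangle\le se^s\langle v,e^Mv\rangle.\tag{6}$$

**A Poisson Sample Size.** Extend the sample to an i.i.d. sequence $v,v_1,v_2,\dots$, and let $N$ be an independent Poisson variable with mean $n$. Put
$$G_k=\sum_{i\le k}v_i\otimes v_i,\qquad M_k=s(G_k-e^s\Gamma).$$
The trace norm of $M_k$ is at most $k+en$, so all expectations below are finite. By symmetry, $\mathbb E\operatorname{Tr}(G_ke^{M_k})=k\,\mathbb E\langle v,e^{M_{k-1}+s\,v\otimes v}v\rangle$ for $k\ge1$. Using $k\,\mathbb P(N=k)=n\,\mathbb P(N=k-1)$ and then (6),
$$s\,\mathbb E\operatorname{Tr}(G_Ne^{M_N})=sn\,\mathbb E\langle v,e^{M_N+s\,v\otimes v}v\rangle\le se^sn\,\mathbb E\langle v,e^{M_N}v\rangle=se^s\,\mathbb E\operatorname{Tr}(\Gamma e^{M_N}).$$
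In other words,
$$\mathbb E\operatorname{Tr}(M_Ne^{M_N})\le0.\tag{7}$$

**Markov's Inequality.** The function $g(x)=x(e^x-1)$ is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$. By (7) and $\mathbb EG_N=\Gamma$,
$$\mathbb P(N=n)\,\mathbb E\operatorname{Tr}g(M_n)\le\mathbb E\operatorname{Tr}g(M_N)\le-\mathbb E\operatorname{Tr}M_N=|e^s-1|\operatorname{Tr}\Gamma\le|e^s-1|\,n .$$
Stirling's bound $n!\le e\sqrt n\,(n/e)^n$ gives $\mathbb P(N=n)\ge1/(e\sqrt n)$. Take $t=14\log n\ge8$, so that $g(t)\ge7e^t$. If $M_n\not\preceq tI$, then $\operatorname{Tr}g(M_n)\ge g(t)$. Summing Markov's inequality over the two signs, this happens for at least one sign with probability at most
$$\frac{(e^2-1)\,n^{3/2}}{7e^t}\le n^{-12}.$$
Otherwise $G\preceq e\Gamma+tI$ and $\Gamma\preceq eG+etI$. Add $\mu I$ to both inequalities and use $e\le K$ and $et+\mu\le K\mu$. ∎

## C The Logarithmic Factor

This appendix is not needed for Theorem 1.

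**A Logarithm Is Necessary.** Take $\phi=\psi=1$, $\Sigma_{\rm ref}=1$, $f_0^\star=f_1^\star=0$, fair-coin treatments (so $\kappa=1$), standard Gaussian noise, and $\lambda=\bar\lambda=\log n/n$. Then $n(1+\lambda)\hat\eta=\sum_ic_i\varepsilon_i$, where the $c_i$ depend only on the design and $|c_i|\ge1$. So $\hat\eta$ is conditionally a centered Gaussian with variance at least $1/(4n)$. Any bound on $\hat\eta^2$ at confidence $1-n^{-10}$ is therefore at least of order $\log n/n$, while $\operatorname{Tr}S_\lambda/(n\kappa)\le1/n$.

**It Need Not Multiply the Trace.** The union bound can be replaced by the Gaussian averaging argument of Hsu et al. (2012b). Condition on the design, put $r=\max_jr_j$, and assume $\sigma^2r>0$, the other case being trivial. For $\tau=1/(4\sigma^2r)$ and independent standard Gaussians $\gamma_j$,
$$\mathbb Ee^{\tau\|R\varepsilon\|^2}=\mathbb Ee^{\sum_j\sqrt{2\tau r_j}\,\gamma_j\langle u_j,\varepsilon\rangle}\le\mathbb Ee^{\tau\sigma^2\sum_jr_j\gamma_j^2}=\prod_j\Big(1-\frac{r_j}{2r}\Big)^{-1/2}\le e^{\sum_jr_j/(2r)}.$$
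Hence $\|R\varepsilon\|^2\le2\sigma^2\sum_jr_j+48\sigma^2r\log n$ with probability at least $1-n^{-12}$. By (5), Theorem 1 remains true, with a different absolute constant, when $\log n\cdot\operatorname{Tr}S_\lambda$ is replaced by $\operatorname{Tr}S_\lambda+\|S_\lambda\|\log n$.

## D Limitations

The constants are not optimized. Lemma 2 compares sums of i.i.d. rank-one operators up to a constant factor, which suffices here but does not replace general matrix Bernstein inequalities. We do not revisit the lower bounds or the separate model-selection theorem of Kim (2026).
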